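\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\TT}{\mathsf T}
\newcommand{\LL}{\mathcal L}
\newcommand{\VV}{\mathcal V}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{\textbf{The resolution limit for volatility change points\\ in linear parabolic SPDEs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how finely the volatility changes of a linear parabolic stochastic partial differential equation in $d$ space dimensions can be resolved from $N$ snapshots. The time mesh $1/N$ is not the limit. For changes of size at least $\delta$ and spacing at least $h$, the problem below the mesh is governed by
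$S_N=\delta N^{d/4}(1+\sqrt2)^{-4/(Nh)}$.
Up to powers of $\log N$, an explicit estimator based on grid data finds the number of changes when $S_N\ge1$, and locates all of them at the minimax rate $1/(NS_N)$. For small jumps, no estimator finds their number when $S_N\le1$. This gives a sharp threshold at the spacing
$8\log(1+\sqrt2)/\{N\log(\delta^2N^{d/2})\}$,
so that of order $N\log N$ change points can be recovered from $N$ observation times. A well separated change point is a regular parameter, and we give an asymptotically normal and efficient estimator with rate $N^{1+d/4}$. For $d\le3$ and damping parameter at most $2$, all other parameters may be unknown.

\begin{center}\textbf{Keywords and phrases}\end{center}
Change point estimation, high frequency spatio-temporal data, Laplace transform, linear parabolic stochastic partial differential equations, sharp threshold, super-resolution, volatility function.
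\end{abstract}

\section{Introduction}
Since Page \cite{Page}, change point analysis has asked whether a system has changed, how many times, and when. The sampling interval usually limits the answers. With $N$ independent scalar observations, changes of fixed size must be of order $\log N$ observations apart if all of them are to be recovered \cite{FMS,WYR}. For a diffusion observed with mesh $1/N$, a volatility change is located at rate $N$; see De Gregorio and Iacus \cite{DI} and Iacus and Yoshida \cite{IY}, and Bibinger et al.\ \cite{BJV} for a nonparametric setting. We show that both limits fail for stochastic partial differential equations (SPDEs), and we find the limits that replace them.

Our model is
\begin{equation}\label{spde}
\dd X_t(y)=(\theta_2\triangle+\theta_1\cdot\nabla+\theta_0)X_t(y)\,\dd t+\sigma(t)\,\dd W_t^Q(y),
\quad (t,y)\in[0,1]\times(0,1)^d,
\end{equation}
with zero Dirichlet boundary values and an initial value independent of the $Q$-Wiener process $W^Q$. Here $\theta_0\in\mathbb R$, $\theta_1\in\mathbb R^d$, $\theta_2>0$, and $\sigma$ is an unknown step function. The solution is observed on a spatial grid at the times $i/N$.

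Volatility estimation for such equations was developed by Bibinger and Trabs \cite{BT}, Chong \cite{Chong} and Hildebrandt and Trabs \cite{HT}, among others. Rei{\ss} et al.\ \cite{RST} and Tiepner and Trottner \cite{TT} estimate a change of the diffusivity in space. The closest work, and our starting point, is that of Tonaki, Kaino and Uchida \cite{TKU}. They test constancy of $\sigma$ in \eqref{spde} against step functions with a CUSUM statistic for one approximate coordinate process, and prove that the test has a Kolmogorov null limit and is consistent. They do not estimate the number or the positions of the changes.

One coordinate process carries only one Gaussian innovation per sampling interval, so it cannot see inside the interval. Different coordinates, however, forget the noise at different speeds. Taken together, their innovations give the Laplace transform of $\sigma^2$ over each sampling interval with noise level $N^{-d/4}$. We use this to prove three results.
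\begin{enumerate}
\item An explicit estimator counts and locates the change points, even if every sampling interval contains of order $\log N$ of them (Theorem \ref{th1}).
\item Its localization rate is minimax up to logarithmic factors. For small jumps, the spacing that it needs is optimal including the constant (Theorem \ref{th2} and Corollary \ref{cor}).
\item Under the alternative hypothesis of \cite{TKU}, a change between two observation times can be estimated efficiently at rate $N^{1+d/4}$ with a normal limit (Theorem \ref{th3}).
\end{enumerate}

Several ingredients come from inverse problems. The logarithmic order of resolution in Laplace inversion is classical \cite{MP,BBP}; see \cite{KBG} for recent work on exponential fitting. The factor $(1+\sqrt2)^{4n}$ is also the exponential growth of the condition number of the $n\times n$ Hilbert matrix \cite{Todd,WW}. Moitra \cite{Moitra} proved a sharp separation threshold for Fourier data, and Boysen et al.\ \cite{BBM} obtained normal limits for jump locations in inverse regression. Our inversion step applies the constrained filter of Capon \cite{Capon} to the Hankel matrix of Prony's method; compare Ying \cite{Ying}. Its analysis uses the classical Blaschke product bound for rational functions \cite{Walsh}.

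Section \ref{sec2} contains the estimators and the main results, Section \ref{sec3} examples, and Section \ref{sec4} the proofs. Appendix \ref{secA} treats estimation of the other parameters under an arbitrary bounded volatility.

\section{Main results}\label{sec2}
We use the framework of \cite{TKU}. Put $\kappa=\theta_1/\theta_2$ and, for $l\in\mathbb N^d$,
\[
\phi_l(y)=2^{d/2}\prod_{p=1}^d\sin(\pi l_py^{(p)}),\quad
e_l(y)=\ee^{-\kappa^\TT y/2}\phi_l(y),\quad
\lambda_l=\theta_2\pi^2|l|^2+\frac{|\theta_1|^2}{4\theta_2}-\theta_0 .
\]
All $\lambda_l$ are assumed positive. The noise is $W_t^Q=\sum_l\gamma_l^{-\alpha/2}w_l(t)e_l$, where the $w_l$ are independent Brownian motions, $\gamma_l/|l|^2$ is bounded away from $0$ and $\infty$, $\alpha\ge0$ and $\alpha>d/2-1$. Then $X_t=\sum_lx_l(t)e_l$ with
\[
\dd x_l(t)=-\lambda_lx_l(t)\,\dd t+\sigma(t)\gamma_l^{-\alpha/2}\,\dd w_l(t).
\]
We observe $X_{t_i}(y)$ at $t_i=i/N$, $0\le i\le N$, and $y=(j_1/M_1,\dots,j_d/M_d)$, $0\le j_p\le M_p$. Write
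\[
M_{(1)}=\min_pM_p,\qquad L=\log N,\qquad \rho=1+\sqrt2,\qquad v=\sigma^2 .
\]

Fix $0<\underline v<\overline v$, and let $\VV$ be the set of measurable functions $v:[0,1]\to[\underline v,\overline v]$. Let $\VV(h,\delta)$ consist of the right-continuous step functions in $\VV$ with any number $r\ge0$ of change points $0=\tau_0<\tau_1<\dots<\tau_r<\tau_{r+1}=1$ such that
\[
\tau_{j+1}-\tau_j\ge h\quad(0\le j\le r),\qquad |J_j|\ge\delta\quad(1\le j\le r),
\]
where $J_j=v(\tau_j)-v(\tau_j-)$. The function $v$ and the numbers $h\in(0,1]$ and $\delta\in(0,\overline v]$ may depend on $N$. The other parameters of the equation are fixed. Define
\begin{equation}\label{SN}
S_N=S_N(h,\delta)=\delta N^{d/4}\rho^{-4/(Nh)} .
\end{equation}
The upper bounds use the following conditions.
\begin{description}
\item[{[A1]}] The $x_l(0)$ are independent centered Gaussian variables, possibly degenerate, and $\sup_l\lambda_l^{1+\alpha}\EE[x_l(0)^2]<\infty$.
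\item[{[A2]}] $\liminf_{N\to\infty}M_{(1)}/N^{3/4}>0$.
\item[{[A3]}] One of the following holds.
\begin{itemize}
\item[(K)] $\theta=(\theta_0,\theta_1,\theta_2)$, $\alpha$ and $\{\gamma_l\}$ are known.
\item[(U)] They are unknown, $d\le3$, $\alpha\le2$, and $\gamma_l=c_\gamma|l|^2+O(1)$ for some $c_\gamma>0$.
\end{itemize}
\end{description}

\begin{rmk}
Condition [A1] is narrower than the initial condition in \cite{TKU}, but covers $X_0=0$ and the stationary law for any constant volatility. The balance condition of \cite{TKU} for a test that uses $n$ snapshots implies $M_{(1)}/n^{3/4}\to\infty$. Thus [A2] asks less of the grid for the same number of snapshots. Case (U) includes the equations in all examples of \cite{TKU}.
\end{rmk}

Set $\xi_l=2\lambda_l/N$ and
\[
\zeta_{i,l}=x_l(t_i)-\ee^{-\xi_l/2}x_l(t_{i-1}),\quad
Z_{i,l}=N\gamma_l^\alpha\zeta_{i,l}^2,\quad
\LL_i(\xi)=\int_0^1v\Bigl(t_i-\frac uN\Bigr)\ee^{-\xi u}\,\dd u .
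\]
By the It\^o isometry,
\begin{equation}\label{key}
\text{the }Z_{i,l}\text{ are independent, and }Z_{i,l}/\LL_i(\xi_l)\text{ has the }\chi_1^2\text{ distribution.}
\end{equation}
We call $u$ the \emph{age} of the time $t_i-u/N$.

\subsection{Estimation of the number and positions of the change points}
In case (K), put $\wh\kappa=\kappa$, $\wh\xi_l=\xi_l$ and $\wh g_l=\gamma_l^\alpha$. In case (U), take $\wh\kappa,\wh\theta_2,\wh\alpha$ from Appendix \ref{secA}, and put $\wh\xi_l=2\wh\theta_2\pi^2|l|^2/N$ and $\wh g_l=|l|^{2\wh\alpha}$. Let $\bar y=(1/2,\dots,1/2)^\TT$ and $\langle f,g\rangle_M=(M_1\cdots M_d)^{-1}\sum_yf(y)g(y)$, the sum being over the interior grid points. Define
\[
\wh x_l(t)=\bigl\langle\ee^{\wh\kappa^\TT(y-\bar y)/2}X_t,\phi_l\bigr\rangle_M,\qquad
\wh Z_{i,l}=N\wh g_l\bigl(\wh x_l(t_i)-\ee^{-\wh\xi_l/2}\wh x_l(t_{i-1})\bigr)^2 .
\]
The estimator has three steps. Here and below, a quantity is given an arbitrary value on the event that it is not well defined.

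\medskip\noindent\textbf{Step 1: the Laplace transform.}
For $\xi\ge1$, fit a polynomial of degree $\lceil L\rceil$ by least squares to the points $(\wh\xi_l,\wh Z_{i,l})$ with $\wh\xi_l\in[\xi,\xi+1]$. Let $\wh\LL_i(\xi)$ be its value at $\xi$. With $K=\lceil L^4\rceil$, set
\[
\wh a_{i,k}=\ee^{-k/L^2}(1+k/L)\,\wh\LL_i(1+k/L)\quad(0\le k\le K),\qquad \wh a_{i,k}=0\quad(k>K).
\]

\noindent\textbf{Step 2: analytic continuation.}
Let $\wh H_i=(\wh a_{i,j+k})_{j,k\ge0}$ and $\varepsilon=L^8N^{-d/4}$. For complex $\omega$ with $|\omega|<1$, let $q\in\ell^2$ solve
\begin{equation}\label{ridge}
\text{minimize }\ |\wh H_iq|_2^2+\varepsilon^2|q|_2^2\quad\text{subject to }\ \sum_{k\ge0}q_k\omega^k=1,
\end{equation}
and put
\begin{equation}\label{Fhat}
\wh F_i(\omega)=\sum_{j,k\ge0}\wh a_{i,k}\,q_{j+k+1}\,\omega^j .
\end{equation}
The solution $q$ is proportional to $(\wh H_i^2+\varepsilon^2I)^{-1}(\overline\omega^{\,k})_{k\ge0}$, so it is found from a linear system of size $K+1$.

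\medskip\noindent\textbf{Step 3: peaks.}
Let $\mathcal C$ be the positively oriented boundary of the rectangle $[-L^{-3},1+L^{-3}]+\ii[-L^{-3},L^{-3}]$. Set
\begin{gather*}
\omega(z)=\exp(-z/L-1/L^2),\qquad \wh f_i(z)=L^{-1}\ee^z\omega(z)\wh F_i(\omega(z)),\\
\wh G(s)=\re\sum_{i=1}^N\frac1{2\pi\ii}\oint_{\mathcal C}\wh f_i(z)\exp\bigl(-L^6(s-i+z)^2\bigr)\,\dd z .
\end{gather*}
Call $s\in[L^{-2},N-L^{-2}]$ a \emph{peak} if $|\wh G(s)|\ge\delta/L$ and $s$ is the smallest maximizer of $|\wh G|$ on $[s-L^{-2},s+L^{-2}]$. Let $\wh r$ be the number of peaks, and denote them by $N\wh\tau_1<\dots<N\wh\tau_{\wh r}$.

\medskip
The only input is $\delta$, the smallest jump of interest. The procedure does not use $h$, $r$, $\underline v$ or $\overline v$.

\begin{thm}\label{th1}
Assume [A1]--[A3] and $S_N\ge L^{34}$. Then, for every $A>0$,
\[
\inf_{v\in\VV(h,\delta)}\PP_v\Bigl(\wh r=r,\ \max_{1\le j\le r}|\wh\tau_j-\tau_j|\le\frac{L^{30}}{NS_N}\Bigr)\ge1-O(N^{-A}).
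\]
\end{thm}

\subsection{The resolution limit}
In the next theorem, the estimators $\check r,\check\tau_j$ may use the entire fields $X_{t_0},\dots,X_{t_N}$ and all parameters except $v$. The law of $X_0$ is arbitrary, but does not depend on $v$. Put $\delta_0=(\overline v-\underline v)/8$.

\begin{thm}\label{th2}
Let $h\le1/(5N)$ and $\delta\le\delta_0$.
\begin{enumerate}
\item[(i)] Suppose that either \textup{(a)} $\delta\le L^{-4}$ and $S_N(h,\delta)\le L^{-d-3}$, or \textup{(b)} $S_N(2h,\delta)\le L^{-d-3}$. Then
\[
\limsup_{N\to\infty}\,\sup_{\check r}\,\inf_{v\in\VV(h,\delta)}\PP_v(\check r=r)\le\frac12 .
\]
\item[(ii)] If $S_N\ge1$, then
\[
\limsup_{N\to\infty}\,\sup_{\check r,\check\tau}\,\inf_{v\in\VV(h,\delta)}
\PP_v\Bigl(\check r=r,\ \max_{1\le j\le r}|\check\tau_j-\tau_j|\le\frac{L^{-d-4}}{NS_N}\Bigr)\le\frac12 .
\]
\end{enumerate}
\end{thm}

Substitution in \eqref{SN} gives the following phase transition.

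\begin{cor}\label{cor}
Assume [A1]--[A3]. Let $\delta=N^{-b+o(1)}\le\delta_0$ with $0\le b<d/4$, let $c>0$, and put
\[
h=\frac c{N\log N},\qquad c^*=\frac{16\log(1+\sqrt2)}{d-4b}.
\]
\begin{enumerate}
\item[(i)] If $c>c^*$, then $\wh r$ is consistent uniformly over $\VV(h,\delta)$, and the minimax localization error in probability is
\[
N^{-1-(d/4-b)(1-c^*/c)+o(1)} .
\]
\item[(ii)] If $c<c^*$ and $\delta\le L^{-4}$, which is automatic for $b>0$, then no estimator of $r$ is uniformly consistent. If $c<c^*/2$, this holds without the condition $\delta\le L^{-4}$.
\end{enumerate}
\end{cor}

\begin{rmk}
For jumps bounded away from zero, the localization exponent in (i) is exact, while the threshold for counting is determined only within a factor $2$. The results are asymptotic, and we have not optimized the powers of $L$. Theorem \ref{th2} shows that refining the spatial grid beyond [A2] cannot improve the exponent. We do not claim that [A2] is necessary.
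\end{rmk}

\subsection{Efficient estimation of separated change points}
Now let $r$ and the levels of $v$ be fixed, and let the spacing be bounded below. The positions may depend on $N$. With $\delta=1/L$, Theorem \ref{th1} gives the rate $N^{1+d/4}$ up to logarithms. One scoring step removes them. Define
\[
\psi(\xi;u,a,b)=a\int_0^u\ee^{-\xi s}\,\dd s+b\int_u^1\ee^{-\xi s}\,\dd s .
\]
Fix $j$, and put $\hat\imath=\lceil N\wh\tau_j\rceil$ and $\wh u=\hat\imath-N\wh\tau_j$. Let $\wh v_\pm$ be the average of $\wh\LL_{\hat\imath\pm k}(1)/(1-\ee^{-1})$ over $1\le k\le\sqrt N$. Round $\wh u$ and $\wh v_\pm$ to $N^{-d}\mathbb Z$. Let $\wh\psi_l$ and $\wh\psi_l'$ be the values of $\psi$ and $\partial_u\psi$ at $(\wh\xi_l;\wh u,\wh v_+,\wh v_-)$, and set
\begin{equation}\label{onestep}
\widetilde u=\wh u+\frac{\sum_l\wh\psi_l'\,\wh\psi_l^{-2}(\wh Z_{\hat\imath,l}-\wh\psi_l)}{\sum_l(\wh\psi_l'/\wh\psi_l)^2},
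\qquad\widetilde\tau_j=\frac{\hat\imath-\widetilde u}N .
\end{equation}
Both sums run over the $l$ with $\wh\xi_l\in[1/L,L]$. With $v_+=v(\tau_j)$ and $v_-=v(\tau_j-)$, let
\[
\mathcal I(u)=\frac{1}{2(8\pi\theta_2)^{d/2}\Gamma(d/2)}\int_0^\infty
\Bigl(\frac{(v_+-v_-)\ee^{-\xi u}}{\psi(\xi;u,v_+,v_-)}\Bigr)^2\xi^{d/2-1}\,\dd\xi .
\]

\begin{thm}\label{th3}
Assume [A1]--[A3]. Along any sequence of $N$ such that $u_N=\lceil N\tau_j\rceil-N\tau_j\to u\in(0,1)$,
\[
N^{1+d/4}(\widetilde\tau_j-\tau_j)\stackrel{d}{\to}\mathrm N\bigl(0,\mathcal I(u)^{-1}\bigr).
\]
The experiment in which the entire fields $X_{t_0},\dots,X_{t_N}$ are observed and only $\tau_j$ is unknown is locally asymptotically normal with rate $N^{1+d/4}$ and Fisher information $\mathcal I(u)$.
\end{thm}

Since $\tau_j$ may vary with $N$, the estimator $\widetilde\tau_j$ is regular. It is therefore efficient in the sense of H\'ajek's convolution theorem \cite{Hajek}. Asymptotically, neither the spatial grid nor the unknown parameters cost anything.

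\section{Examples}\label{sec3}
Assume [A1] and [A2] in this section.

\subsection{Linear parabolic SPDEs with $d=1$}
Space-time white noise corresponds to $\alpha=0$, and case (U) applies. Separated change points are estimated at rate $N^{5/4}$. For $\delta=L^{-4}$, the critical spacing is $c^*/(N\log N)$ with $c^*\approx14.10$.

For instance, let $v=1$ on the first half and $v=2$ on the second half of every sampling interval. By \eqref{key}, each single sequence $\{x_l(t_i)\}_i$ has exactly the law that it has under a suitable constant volatility. Hence no test based on one coordinate process has power above its level. Theorem \ref{th1} recovers all $2N-1$ change points with error $O(L^{30}N^{-5/4})$.

\subsection{Linear parabolic SPDEs with $d=2,3$}
Take $\gamma_l=\lambda_l$ or $\gamma_l=\pi^2|l|^2+\mu_0$, as in \cite{TKU}, with unknown $\mu_0$ and unknown $\alpha\in(d/2-1,2]$. Case (U) applies. Separated change points are estimated at rate $N^{3/2}$ for $d=2$ and $N^{7/4}$ for $d=3$. For $\delta=L^{-4}$, the critical constants are $c^*\approx7.05$ and $c^*\approx4.70$. The rates, the thresholds and the information $\mathcal I(u)$ do not depend on $\alpha$ or $\{\gamma_l\}$.

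\section{Proofs}\label{sec4}
We use the following conventions, and $N$ is always large.
\begin{enumerate}
\item We write $a\lesssim b$ if $|a|\le Cb$, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\preceq b$ if $|a|\le CL^Cb$. Constants do not depend on $N$, $M$, $h$, $\delta$ or $v\in\VV$, except that in Section \ref{pf3} they may depend on $v_\pm$ and $u$. The norm in $L^2(\PP)$ is $\|\cdot\|$, and $|\cdot|_p$ is the $\ell^p$ norm.

\item An event holds \emph{with high probability} (w.h.p.) if its probability is $1-O(N^{-A})$ for every $A$, with such constants. A polynomial $Y$ of degree at most two in jointly Gaussian variables satisfies $\PP(|Y|>t\|Y\|)\le\ee^{-ct}$ for $t\ge2$, with a universal $c>0$ \cite[Theorem 6.7]{Janson}. Hence
\begin{equation}\label{chaos}
|Y|\le L^2\|Y\|\quad\text{w.h.p.}
\end{equation}

\item Put $\eta=\min\{1/40,(1+\alpha-d/2)/4\}$. Let $c_0=\ee^{-\kappa^\TT\bar y}$ in case (K) and $c_0=\ee^{-\kappa^\TT\bar y}c_\gamma^{-\alpha}$ in case (U).

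\item In case (U), the components of $\wh\kappa,\wh\theta_2,\wh\alpha$ lie in $N^{-1}\mathbb Z$. By Proposition \ref{pilot}, w.h.p.
\begin{equation}\label{adm}
|\wh\kappa-\kappa|\le L^3N^{-1/2},\qquad|\wh\theta_2-\theta_2|\vee|\wh\alpha-\alpha|\le N^{-d/4-\eta}.
\end{equation}
Only polynomially many values satisfy \eqref{adm}. By the union bound, it suffices to prove each w.h.p.\ statement uniformly for such deterministic values. We call this \emph{freezing} the estimators; it is Le Cam's discretization device.
\end{enumerate}
Comparing a lattice point count with a volume gives, for $\xi N\ge1$,
\begin{equation}\label{weyl}
\#\{l:\xi_l\le\xi\}=\frac{(\xi N)^{d/2}}{(8\pi\theta_2)^{d/2}\Gamma(d/2+1)}+O\bigl((\xi N)^{(d-1)/2}\bigr).
\end{equation}
In case (U), the same holds for $\wh\xi_l$, with $\wh\theta_2$ in place of $\theta_2$.

\subsection{Proof of Theorem \ref{th1}}
The proof rests on three propositions. The first controls Step 1. The second and third are deterministic and control Step 2.

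\begin{prop}\label{p1}
Assume [A1]--[A3]. W.h.p., for all $1\le i\le N$ and $\xi\in\{1+k/L:0\le k\le K\}$,
\[
|\wh\LL_i(\xi)-c_0\LL_i(\xi)|\le L^4N^{-d/4}.
\]
\end{prop}

\begin{prop}\label{p2}
Let $\omega_1,\dots,\omega_m\in(0,1)$ be distinct and $\mu_1,\dots,\mu_m\in\mathbb R$. Put
\[
a_k=\sum_\nu\mu_\nu\omega_\nu^k,\qquad F(\omega)=\sum_\nu\frac{\mu_\nu}{\omega-\omega_\nu},\qquad
B(\omega)=\prod_\nu\frac{\omega-\omega_\nu}{1-\omega\omega_\nu}.
\]
Let $\wh F$ be defined by \eqref{ridge} and \eqref{Fhat} from a real sequence $\wh a$ with $|\wh a-a|_1\le\varepsilon$. Then, for $|\omega|<1$ with $B(\omega)\ne0$,
\[
|\wh F(\omega)-F(\omega)|\le\frac{4\varepsilon}{\sqrt{1-|\omega|^2}\,|B(\omega)|^2}.
\]
\end{prop}

\begin{prop}\label{p3}
Let $0<n\lesssim L$. Let $\mathcal U$ be the union of $\{0,1\}$ and a set of points in $(0,1)$ with mutual distances at least $1/n$. If $B$ is the product above with zeros $\omega(u)$, $u\in\mathcal U$, then
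$|B(\omega(z))|^{-1}\lesssim L^{12}\rho^{2n}$ for $z\in\mathcal C$.
\end{prop}

\begin{proof}[\textbf{Proof of Proposition \ref{p1}}]
Freeze the estimators. Then $\wh\LL_i(\xi)=\sum_lW_l\wh Z_{i,l}$, where the sum is over $\wh\xi_l\in[\xi,\xi+1]$. The least squares weights $W_l$ are deterministic, reproduce the polynomials $P$ of degree at most $\lceil L\rceil$, and satisfy
\[
|W|_2^2=\sup_P\frac{P(\xi)^2}{\sum_lP(\wh\xi_l)^2}.
\]
By Markov's inequality for polynomials, $|P|$ is at least half of its maximum over $[\xi,\xi+1]$ on a subinterval of length $1/(4\lceil L\rceil^2)$. Since $1\le\xi\lesssim L^3$, \eqref{weyl} shows that this subinterval contains $\gtrsim L^{-7/2}N^{d/2}$ design points. So the fit is unique, $|W|_2\lesssim L^{7/4}N^{-d/4}$, and $|W|_1\preceq1$ by the Cauchy--Schwarz inequality.

All derivatives of $\LL_i$ are bounded by $\overline v$ on $[0,\infty)$. Taylor's formula at $\xi$ gives
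\[
\Bigl|\sum_lW_l\LL_i(\xi_l)-\LL_i(\xi)\Bigr|\le\overline v|W|_1\Bigl(\max_l|\wh\xi_l-\xi_l|+\frac1{\lceil L\rceil!}\Bigr).
\]
Together with Lemma \ref{plug} below, this shows that w.h.p.
\begin{equation}\label{expand}
\wh\LL_i(\xi)-c_0\LL_i(\xi)-c_0\sum_lW_l(Z_{i,l}-\EE Z_{i,l})\preceq N^{-d/4-\eta}.
\end{equation}
By \eqref{key} and \eqref{chaos}, the last sum is $\lesssim L^{15/4}N^{-d/4}$ w.h.p. A union bound over $i$ and $\xi$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p2}}]
Identify $q\in\ell^2$ with the function $q(x)=\sum_kq_kx^k$ in the Hardy space of the unit disc. Then $|q|_2$ is its root mean square on the unit circle, and
\begin{equation}\label{hardy}
|q(\omega)|\le|q|_2(1-|\omega|^2)^{-1/2}.
\end{equation}
Let $H=(a_{j+k})_{j,k\ge0}$, so that $(Hq)_k=\sum_\nu\mu_\nu q(\omega_\nu)\omega_\nu^k$. The operator norm of $\wh H-H$ is at most $|\wh a-a|_1\le\varepsilon$.

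The function $q^\circ=B/B(\omega)$ is feasible in \eqref{ridge}. It satisfies $Hq^\circ=0$ and $|q^\circ|_2=1/|B(\omega)|$. So the minimum is at most $2\varepsilon^2/|B(\omega)|^2$, and the minimizer $q$ satisfies
\[
|q|_2\le\frac{\sqrt2}{|B(\omega)|},\qquad|Hq|_2\le|\wh Hq|_2+\varepsilon|q|_2\le\frac{2\varepsilon}{|B(\omega)|}.
\]
Put $R(x)=\sum_\nu\mu_\nu q(\omega_\nu)/(x-\omega_\nu)$. Since $q(\omega)=1$,
\[
F(\omega)=\sum_\nu\mu_\nu\frac{q(\omega)-q(\omega_\nu)}{\omega-\omega_\nu}+R(\omega)
=\sum_{j,k\ge0}a_kq_{j+k+1}\omega^j+R(\omega).
\]
The double sum differs from $\wh F(\omega)$ by at most $\varepsilon|q|_2(1-|\omega|^2)^{-1/2}$. On the unit circle, $R(x)=\sum_k(Hq)_kx^{-k-1}$ and $|B(x)|=1$. Hence $BR$, which has no poles in the closed disc, has Hardy norm $|Hq|_2$. By \eqref{hardy},
\[
|R(\omega)|\le\frac{2\varepsilon}{\sqrt{1-|\omega|^2}\,|B(\omega)|^2}.
\]
Add the two bounds and use $|B(\omega)|\le1$.
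\end{proof}

The constant in our results comes from the function
\[
\Phi(x)=\int_0^1\log\frac{x+s}{|x-s|}\,\dd s,\qquad x>0.
\]
It decreases on $[1,\infty)$. On $(0,1)$ we have
\begin{equation}\label{Phi}
\Phi(x)=(1+x)\log(1+x)-2x\log x-(1-x)\log(1-x),\qquad\Phi'(x)=\log\frac{1-x^2}{x^2}.
\end{equation}
Therefore $\max\Phi=\Phi(1/\sqrt2)=2\log\rho$.

\begin{proof}[\textbf{Proof of Proposition \ref{p3}}]
Put $z'=z+1/L$, so that $\re z'>0$. For $s>0$, let
\[
g(s)=\log\frac{|z'+s|}{|z'-s|}=\operatorname{artanh}\frac{2s\re z'}{|z'|^2+s^2}.
\]
With $s=u+1/L$, the factor of $B$ that belongs to $u$ has modulus
\[
\Bigl|\frac{\sinh((z'-s)/(2L))}{\sinh((z'+s)/(2L))}\Bigr|=\ee^{-g(s)}\bigl(1+O(L^{-2})\bigr).
\]
Thus $-\log|B(\omega(z))|=\sum_{u\in\mathcal U}g(u+1/L)+O(1)$, and each term is at most $\log(3L^3)$.

The function $g$ is positive, increases up to $s=|z'|$, and decreases afterwards. Set aside the terms $u=0,1$ and the nearest remaining term on each side of the mode. Every other term is at most the mean of $g$ over the adjacent interval of length $1/n$ in the direction of the mode. These intervals do not overlap and lie in $[0,1+1/L]$. Since $\re z'\le|z'|$, the sum is at most
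\[
4\log(3L^3)+n\int_0^{1+1/L}\log\frac{|z'|+s}{\bigl||z'|-s\bigr|}\,\dd s
\le4\log(3L^3)+n(1+1/L)\max\Phi .
\]
The claim follows because $n/L$ is bounded.
\end{proof}

\begin{proof}[\textbf{Completion of the proof of Theorem \ref{th1}}]
Put $n=1/(Nh)$. Since $S_N\ge1$, we have $n\lesssim L$. Let $\mathcal U_i$ consist of $0$, $1$ and the ages of the change points in $(t_{i-1},t_i)$. Integration by parts gives
\[
\xi\LL_i(\xi)=\sum_{u\in\mathcal U_i}m_i(u)\ee^{-\xi u},
\]
where $m_i(0)=v(t_i-)$, $m_i(1)=-v(t_{i-1})$ and $m_i(i-N\tau_j)=-J_j$. Hence
\[
a_{i,k}:=c_0\ee^{-k/L^2}(1+k/L)\LL_i(1+k/L)=\sum_{u\in\mathcal U_i}c_0m_i(u)\ee^{-u}\omega(u)^k .
\]
We work on the event of Proposition \ref{p1}. As $\xi\LL_i(\xi)\le\overline v$,
\[
|\wh a_i-a_i|_1\le L^4N^{-d/4}\sum_{k\ge0}\ee^{-k/L^2}(1+k/L)+c_0\overline v\sum_{k>K}\ee^{-k/L^2}\lesssim L^7N^{-d/4}.
\]
So $|\wh a_i-a_i|_1\le\varepsilon$. Let $F_i$ be the rational function of Proposition \ref{p2} for $a_i$, and put $f_i(z)=L^{-1}\ee^z\omega(z)F_i(\omega(z))$. On $\mathcal C$ we have $1-|\omega(z)|^2\gtrsim L^{-2}$. Propositions \ref{p2} and \ref{p3} yield
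\[
\sup_{z\in\mathcal C}|\wh f_i(z)-f_i(z)|\lesssim\varepsilon L^{24}\rho^{4n}=\frac{L^{32}\delta}{S_N}=:E,
\qquad N^{-d/4}\le E\le\frac\delta{L^2}.
\]

The poles of $f_i$ inside $\mathcal C$ are the points $u\in\mathcal U_i$, with residues $-c_0m_i(u)$. The two intervals adjacent to an interior time $t_i$ together contribute $c_0\{v(t_i)-v(t_i-)\}$ at that time. This vanishes unless $t_i$ is a change point. So replacing $\wh f_i$ by $f_i$ in $\wh G$ gives
\[
G(s)=c_0\sum_{j=0}^{r+1}J_j\exp\bigl(-L^6(s-s_j)^2\bigr),\qquad s_j=N\tau_j,
\]
where $J_0=v(0)$ and $J_{r+1}=-v(1-)$. On $\mathcal C$ we have $|\operatorname{Im}z|\le L^{-3}$. Hence the moduli of the Gaussian kernels in $\wh G$ have a sum over $i$ that is $\lesssim1$, and for their derivatives the sum is $\lesssim L^3$. It follows that $\wh G-G\lesssim E$ and $\wh G'-G'\lesssim L^3E$ everywhere.

The $s_j$ are $\gtrsim1/L$ apart. If $s$ is at distance at least $L^{-2}/2$ from all of them, then $|\wh G(s)|\lesssim\ee^{-L^2/4}+E$, so $|\wh G(s)|<\delta/L$. For $1\le j\le r$ and $|s-s_j|\le2L^{-2}$,
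\begin{align*}
\wh G(s)&=c_0J_j\ee^{-L^6(s-s_j)^2}+O(E),\\
\wh G'(s)&=-2c_0J_jL^6(s-s_j)\ee^{-L^6(s-s_j)^2}+O(L^3E).
\end{align*}
In particular, $|\wh G(s_j)|>\delta/L$. Thus the smallest maximizer $\wh s_j$ of $|\wh G|$ on $[s_j-L^{-2}/2,s_j+L^{-2}/2]$ is a peak, and $\wh s_1,\dots,\wh s_r$ are the only peaks. This proves $\wh r=r$.

From $|\wh G(\wh s_j)|\ge|\wh G(s_j)|$ and $E=o(\delta)$ we get $\ee^{-L^6(\wh s_j-s_j)^2}\ge1/2$. Then $\wh G'(\wh s_j)=0$ gives $|\wh s_j-s_j|\lesssim L^{-3}E/\delta=L^{29}/S_N$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
Put $n=1/(Nh)\ge5$. In (ii), $S_N\ge1$ implies $n\lesssim L$. In (i) we may assume $n\le dL$. Indeed, if $n>dL$, replacing $h$ by $1/(dNL)$ shrinks the class, and the hypothesis still holds.

We construct $v,\widetilde v\in\VV(h,\delta)$ whose laws have total variation distance $o(1)$ and whose success events in the theorem are disjoint. The two success probabilities then sum to at most $1+o(1)$, which proves the theorem.

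\medskip\noindent\textbf{Step 1: perturbations from rational functions.}
Let $i=\lceil N/2\rceil$, $m=\lfloor n\rfloor-1\ge4$ and $\varrho=1/(4m^2)$. Let $F$ be a real rational function whose poles are simple and lie in $(\varrho,1)$. Suppose that
\begin{equation}\label{small}
|F(z)|\lesssim c(1+|z|)^{-2}\ \text{ on the line }\re z=\varrho,\qquad 0<c\lesssim N^{-d/4}L^{-d-1}.
\end{equation}
Define $\widetilde v$ by
\begin{equation}\label{pert}
\widetilde v(t_i-u/N)=v(t_i-u/N)-\sum_{p<u}\Res_pF ,
\end{equation}
where $p$ runs over the poles of $F$. We show that the total variation distance tends to zero if $v,\widetilde v\in\VV$.

The residues of $F$ sum to zero, so $v=\widetilde v$ outside $(t_{i-1},t_i)$. Let $\widetilde\LL_i$ be the transform of $\widetilde v$. For $\xi\ge0$,
\[
\xi(\LL_i-\widetilde\LL_i)(\xi)=\sum_p\ee^{-\xi p}\Res_pF
=-\frac1{2\pi\ii}\int_{\varrho-\ii\infty}^{\varrho+\ii\infty}F(z)\ee^{-\xi z}\,\dd z .
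\]
For $\xi\ge1$ we bound the integral directly. For $\xi\le1$ we subtract its value $0$ at $\xi=0$ and use $|\ee^{-\xi z}-1|\le2\wedge\xi|z|$. Since $\xi_l\gtrsim|l|^2/N$, both cases give
\[
(1+\xi_l)\,|\LL_i(\xi_l)-\widetilde\LL_i(\xi_l)|\lesssim cL\ee^{-\varrho\xi_l}.
\]
The snapshots are determined by $X_0$ and the independent Gaussian innovations. Only the innovations $\zeta_{i,l}$ of the $i$th interval change their law. Their variance ratios $q_l=\LL_i(\xi_l)/\widetilde\LL_i(\xi_l)$ lie in $[\underline v/\overline v,\overline v/\underline v]$, and $\widetilde\LL_i(\xi)\ge\underline v/(1+\xi)$. The Kullback--Leibler divergence is therefore
\[
\frac12\sum_l(q_l-1-\log q_l)\lesssim c^2L^2\sum_l\ee^{-2\varrho\xi_l}\lesssim c^2L^2(N/\varrho)^{d/2}\lesssim L^{-d}.
\]
Pinsker's inequality proves the claim.

\medskip\noindent\textbf{Step 2: equally spaced ages.}
Put $u_j=j/m$ for $1\le j\le m-1$, and
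\[
Q(z)=\prod_{j=1}^{m-1}(z-u_j),\qquad P(z)=\prod_{j=1}^{m-3}(z+u_j).
\]
On $\re z=\varrho$ we have $|z+u_j|/|z-u_j|\le(u_j+\varrho)/(u_j-\varrho)\le1+1/m$. Since $u_{m-2}\ge1/2$,
\begin{equation}\label{PQ}
|P(z)/Q(z)|\lesssim(1+|z|)^{-2}\quad\text{on }\re z=\varrho .
\end{equation}
The residues of $P/Q$ alternate in sign and have moduli
\[
b_j=\Bigl|\frac{P(u_j)}{Q'(u_j)}\Bigr|=\frac{m\,(m+j-3)!}{j!\,(j-1)!\,(m-j-1)!}.
\]
Let $j_*$ maximize $b_j$, and write $b_*=b_{j_*}$ and $u_*=u_{j_*}$. For $j=\lfloor m/\sqrt2\rfloor$, Stirling's formula and \eqref{Phi} give $b_j\asymp m^{-1}\ee^{m\Phi(j/m)}\asymp m^{-1}\rho^{2m}$. Hence
\begin{equation}\label{bstar}
b_*\gtrsim\rho^{2n}/L .
\end{equation}
Given $I\subset\{1,\dots,m-1\}$ and $a\in[2\delta,2\delta_0]$, let $(\mu_j)_{j\in I}=(a,-a,a,\dots)$. Define $v\in\VV(h,\delta)$ on all of $[0,1]$ by
\begin{equation}\label{base}
v(t_i-u/N)=\frac{\underline v+\overline v}2+\sum_{j\in I:\,u_j<u}\mu_j .
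\end{equation}
Its values are at distance at least $2\delta_0$ from $\underline v$ and $\overline v$.

\medskip\noindent\textbf{Step 3: proof of (i)(a) and (ii).}
We make the following choices.
\[
\begin{array}{c|cccc}
&I&T(z)&a&\beta\\ \hline
\text{(i)(a)}&\{j\ne j_*\}&z-u_*&2\delta_0&2\delta\\
\text{(ii)}&\{1,\dots,m-1\}&1&2\delta&L^{-d-3}\delta/S_N
\end{array}
\]
In both cases $\beta/a\lesssim L^{-4}$, so $\beta m^3/a\to0$. By \eqref{bstar}, $c=\beta/b_*^2$ satisfies the bound in \eqref{small}. Put
\[
\nu_j=\frac{cb_j^2T(u_j)}{\mu_j},\qquad D(z)=1+\sum_{j\in I}\frac{\nu_j}{z-u_j},\qquad
F(z)=\frac{cP(z)^2T(z)}{Q(z)^2D(z)}.
\]
We have $0<|\nu_j|\le\beta/a$. Outside the discs $|z-u_j|<\varrho$, $j\in I$, it follows that $|D-1|\le4\beta m^3/a\le1/2$. With \eqref{PQ}, this proves \eqref{small}. By the argument principle, $D$ has exactly one zero $\widetilde u_j$ in each disc, and it has no others. This zero is real by symmetry, and $D(\widetilde u_j)=0$ gives
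\begin{equation}\label{shift}
|\widetilde u_j-u_j|\ge|\nu_j|/2 .
\end{equation}

Thus $F$ has simple poles at $u_j$ and $\widetilde u_j$ for $j\in I$, and in case (i)(a) also at $u_*$. By the choice of $\nu_j$, $\Res_{u_j}F=\mu_j$. So \eqref{pert} removes the step of $v$ at $u_j$ and inserts the step $\widetilde\mu_j=-\Res_{\widetilde u_j}F$ at $\widetilde u_j$.

On the circle $|z-u_j|=\varrho$, every linear factor of $P$ and $Q$ other than $z-u_j$ differs from its value at $u_j$ by a relative amount at most $1/(4m)$. Hence $|F|\lesssim cb_j^2/\varrho^2$ there. Integrating around the circle gives
\[
|\mu_j-\widetilde\mu_j|\lesssim\beta m^2,\qquad\sum_{j\in I}|\mu_j-\widetilde\mu_j|=o(a).
\]
In case (i)(a), the additional step at $u_*$ has modulus $\beta/|D(u_*)|\in[\delta,4\delta]$, and $\delta\to0$. So in both cases $\widetilde v\in\VV$, and all its jumps have modulus at least $\delta$. Their ages are at least $1/m-2\varrho\ge1/(m+1)\ge1/n$ apart. Therefore $\widetilde v\in\VV(h,\delta)$.

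In case (i)(a), $\widetilde v$ has one more change point than $v$. In case (ii), the numbers agree, and by \eqref{shift} the change points that correspond to $j_*$ differ by at least $\beta/(2aN)=L^{-d-3}/(4NS_N)$. In both cases the success events are disjoint.

\medskip\noindent\textbf{Step 4: proof of (i)(b).}
Take $I=\{j\ne j_*\}$ and $a=2\delta_0$ in \eqref{base}, and let $F=cP/Q$ with $c=\delta/b_*$. Then \eqref{small} follows from \eqref{PQ}, \eqref{bstar} and the hypothesis. The ratio
$b_{j+1}/b_j=(m+j-2)(m-j-1)/\{j(j+1)\}$
decreases in $j$, so $b_j$ is unimodal. As the residues of $F$ alternate and have largest modulus $\delta$, their partial sums have modulus at most $2\delta$. Hence $\widetilde v\in\VV$. It has jumps of modulus at least $2\delta_0-\delta\ge\delta$ at the ages $u_j$, $j\in I$, and one more jump, of modulus $\delta$, at $u_*$. \qed

\subsection{Proof of Theorem \ref{th3}}\label{pf3}
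Let $i=\lceil N\tau_j\rceil$. Let $\psi_l$ and $\psi_l'$ be the values of $\psi$ and $\partial_u\psi$ at $(\xi_l;u_N,v_+,v_-)$. Then $\EE Z_{i,l}=\psi_l\asymp1/(1+\xi_l)$ and $\psi_l'=(v_+-v_-)\ee^{-\xi_lu_N}$. By \eqref{weyl} and the exponential decay of $\psi_l'$,
\begin{equation}\label{info}
N^{-d/2}\sum_l(\psi_l'/\psi_l)^2\to2\mathcal I(u),
\end{equation}
both for the full sum and for the sum over $\xi_l\in[1/L,L]$.

\medskip\noindent\textbf{Step 1: asymptotic normality.}
By Theorem \ref{th1}, w.h.p.\ $\hat\imath=i$ and $\wh u-u_N\preceq N^{-d/4}$. The centered sums in \eqref{expand} are independent for different intervals, so the average of $\lfloor\sqrt N\rfloor$ of them is $\preceq N^{-d/4-1/4}$ w.h.p. Thus $\wh v_\pm-c_0v_\pm\preceq N^{-d/4-\eta}$ w.h.p. Because of the rounding, we may also freeze $\wh u$ and $\wh v_\pm$ at values that obey these bounds.

Write \eqref{onestep} as $\widetilde u=\wh u+\sum_lW_l(\wh Z_{i,l}-\wh\psi_l)$, so that $\sum_lW_l\wh\psi_l'=1$. Let $W_l^\circ$ be the weights formed in the same way from $\xi_l,\psi_l,\psi_l'$. The arguments $(\wh\xi_l,\wh u,\wh v_\pm/c_0)$ and $(\xi_l,u_N,v_\pm)$ differ by $\preceq N^{-1/4}$. By \eqref{weyl}, the two index sets differ in $\preceq N^{d/2-1/4}$ elements. With \eqref{info}, this gives
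\[
|W_l|+|W_l^\circ|\lesssim N^{-d/2},\qquad|W|_2\preceq N^{-d/4},\qquad|W|_1\preceq1,\qquad|c_0W-W^\circ|_2\preceq N^{-d/4-1/8}.
\]
By Taylor's formula, $c_0\psi_l-\wh\psi_l-\wh\psi_l'(u_N-\wh u)\preceq N^{-d/4-\eta}$ on the support of $W$. Lemma \ref{plug} and \eqref{chaos} now show that w.h.p.
\[
\widetilde u-u_N-\sum_lW_l^\circ(Z_{i,l}-\psi_l)\preceq N^{-d/4-\eta}.
\]
The last sum does not depend on the frozen values. Its terms are independent and centered, with third absolute moments $\lesssim|W_l^\circ|^3$. Its variance is
\[
\frac{2}{\sum_{\xi_l\in[1/L,L]}(\psi_l'/\psi_l)^2}=\frac{1+o(1)}{N^{d/2}\mathcal I(u)}.
\]
Lyapunov's theorem gives the stated limit.

\medskip\noindent\textbf{Step 2: local asymptotic normality.}
Replacing $\tau_j$ by $\tau_j+xN^{-1-d/4}$ affects only the innovations $\zeta_{i,l}$. It multiplies their variances by $\ee^{\nu_l}$, where
\[
\nu_l=-xN^{-d/4}\psi_l'/\psi_l+O(N^{-d/2}\ee^{-\xi_lu/2}).
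\]
Thus $\max_l|\nu_l|\to0$, $\sum_l\nu_l^2\to2x^2\mathcal I(u)$, and the remainders have $\ell^2$ norm $o(1)$. The log-likelihood ratio is
\[
\frac12\sum_l\Bigl\{(1-\ee^{-\nu_l})\frac{Z_{i,l}}{\psi_l}-\nu_l\Bigr\}
=-\frac{x}{2N^{d/4}}\sum_l\frac{\psi_l'}{\psi_l}\Bigl(\frac{Z_{i,l}}{\psi_l}-1\Bigr)-\frac{x^2\mathcal I(u)}2+o_p(1).
\]
By \eqref{info} and Lyapunov's theorem, the coefficient of $x$ tends in law to $\mathrm N(0,\mathcal I(u))$. \qed

\subsection{Auxiliary results}
We now control the spatial discretization and the error in $\wh\kappa$. The aliasing structure of the discrete sine transform is also used in \cite{HT}. Put
\[
Y_t=\sum_lx_l(t)\phi_l,\qquad U_l(t;\epsilon)=\bigl\langle\ee^{\epsilon^\TT(y-\bar y)}Y_t,\phi_l\bigr\rangle_M .
\]
Then $\wh x_l(t)=\ee^{-\kappa^\TT\bar y/2}U_l(t;\epsilon)$ with $\epsilon=(\wh\kappa-\kappa)/2$. Under [A1], $\|x_l(t)\|\lesssim|l|^{-1-\alpha}$.

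\begin{lem}\label{grid}
Assume [A1]. Let $|\epsilon|\le1$, and suppose that $\epsilon=0$ or $\alpha\le2$. Let the deterministic weights $W_l$ be supported on $|l|\le R<M_{(1)}$, and put $\chi=|\epsilon|+(R/M_{(1)})^{1+\alpha}$. Then, for $s,t\in[0,1]$,
\[
\Bigl\|\sum_lW_l|l|^{2+2\alpha}\bigl\{U_l(s;\epsilon)U_l(t;\epsilon)-x_l(s)x_l(t)\bigr\}\Bigr\|\lesssim\chi|W|_2+\chi^2|W|_1 .
\]
\end{lem}

\begin{proof}
\textit{Aliasing.} The $\phi_l$ with $1\le l_p<M_p$ form an orthonormal basis for $\langle\cdot,\cdot\rangle_M$. On the grid, $\phi_k=\pm\phi_l$ if $k_p=|l_p+2M_pn_p|$ for all $p$ and some $n\in\mathbb Z^d$. If some $k_p$ is a multiple of $M_p$, then $\phi_k=0$ there. Hence $U_l(t;0)=x_l(t)+A_l(t)$, where $A_l$ is the signed sum of the $x_k$ with $n\ne0$. The processes $x_l$ and $A_l$, for all these $l$, are mutually independent. Since $|k|\ge M_{(1)}|n|$ and $2+2\alpha>d$, we have $\|A_l(t)\|\lesssim M_{(1)}^{-1-\alpha}$.

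\textit{Smooth multipliers.} Let $\alpha\le2$, and let $f$ be a product of functions of one coordinate, each bounded in $C^3$. We claim that
\begin{equation}\label{mult}
\|\langle fY_t,\phi_l\rangle_M\|\lesssim|l|^{-1-\alpha}\quad\text{for }|l|<M_{(1)}.
\end{equation}
Put $f_{lk}=\langle f\phi_k,\phi_l\rangle_M$ for $1\le k_p<M_p$. Then $\sum_kf_{lk}^2\lesssim1$ by Parseval's identity. By independence, the square of the left side of \eqref{mult} is $\lesssim\sum_kf_{lk}^2|k|^{-2-2\alpha}+M_{(1)}^{-2-2\alpha}$. Now $f_{lk}$ factorizes over the coordinates, and $|l|/|k|\le\prod_p(1\vee l_p/k_p)$. So it suffices to show, for $d=1$, that
\begin{equation}\label{oned}
\sum_{k\le l/2}f_{lk}^2(l/k)^6\lesssim1 .
\end{equation}
The operator $\mathsf Dg(y)=M^2\{2g(y)-g(y+1/M)-g(y-1/M)\}$ is symmetric on grid functions that vanish at $0$ and $1$. We have $\mathsf D\phi_k=\Lambda_k\phi_k$ with $4k^2\le\Lambda_k\le\pi^2k^2$. Thus $(\Lambda_l-\Lambda_k)f_{lk}=\langle\varphi,\phi_l\rangle_M$, where
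\[
\varphi=\mathsf D(f\phi_k)-f\mathsf D\phi_k
=(\mathsf Df)\phi_k-M^2\sum_\pm\{f(\cdot\pm1/M)-f\}\{\phi_k(\cdot\pm1/M)-\phi_k\}.
\]
Here $\varphi\lesssim k$ and $\varphi'\lesssim k^2$. The partial sums of $\phi_l(j/M)/M$ over $j$ are $\lesssim1/l$, so summation by parts gives $\langle\varphi,\phi_l\rangle_M\lesssim k^2/l$. For $k\le l/2$ we have $\Lambda_l-\Lambda_k\ge l^2$, and hence $f_{lk}\lesssim k^2/l^3$. This proves \eqref{oned} and \eqref{mult}.

\textit{Expansion.} Taylor's formula in $\epsilon$ with integral remainder, together with \eqref{mult}, gives
\[
U_l(t;\epsilon)=x_l(t)+A_l(t)+\sum_p\epsilon_pV_{l,p}(t)+R_l(t),\qquad V_{l,p}(t)=\langle(y^{(p)}-1/2)Y_t,\phi_l\rangle_M,
\]
with $\|V_{l,p}(t)\|\lesssim|l|^{-1-\alpha}$ and $\|R_l(t)\|\lesssim|\epsilon|^2|l|^{-1-\alpha}$. These two terms are absent if $\epsilon=0$. Multiply out the expansions at $s$ and $t$.

The products of $x_l$ and $A_l$ are centered and independent in $l$, so they contribute $\lesssim\chi|W|_2$. By the reflection $y^{(p)}\mapsto1-y^{(p)}$, the variable $V_{l,p}$ involves only the $x_k$ with $k_p-l_p$ odd. Split the sum of the products $\epsilon_px_lV_{l,p}$ according to the parity of $l_p$. In each half, the terms are centered and independent given the modes of the other parity. They also contribute $\lesssim\chi|W|_2$. Every remaining error term is a product of two Gaussian variables, and its norm is $\lesssim\chi^2|l|^{-2-2\alpha}$. These terms contribute $\lesssim\chi^2|W|_1$.
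\end{proof}

For $R\preceq\sqrt N$, condition [A2] gives $(R/M_{(1)})^{2+2\alpha}\preceq N^{-(1+\alpha)/2}$. In case (K), $\epsilon=0$. In case (U), a frozen $\wh\kappa$ gives $|\epsilon|^2\preceq1/N$, and $d\le3$. In both cases
\begin{equation}\label{chi}
\chi^2\preceq N^{-d/4-2\eta}.
\end{equation}

\begin{lem}\label{plug}
Assume [A1]--[A3], and freeze the estimators. For $\wh\xi_l\in[1/L,2L^3]$, we have $\wh\xi_l-\xi_l\preceq N^{-d/4-\eta}$. If deterministic weights on these $l$ satisfy $|W|_2\preceq N^{-d/4}$, then w.h.p., for all $i$,
\[
\sum_lW_l(\wh Z_{i,l}-c_0Z_{i,l})\preceq N^{-d/4-\eta}.
\]
\end{lem}

\begin{proof}
These $l$ satisfy $N/L\lesssim|l|^2\lesssim NL^3$. Hence $|W|_1\preceq1$ and $N\wh g_l\preceq|l|^{2+2\alpha}$. In case (U), \eqref{adm} and $1/N\le N^{-d/4-\eta}$ give
\[
|\wh\xi_l-\xi_l|+|c_\gamma^\alpha\wh g_l/\gamma_l^\alpha-1|\preceq N^{-d/4-\eta}.
\]
In case (K) there is no such error. Expand the square in $\wh Z_{i,l}$, and apply Lemma \ref{grid} to each of the three products. By \eqref{chi}, replacing $U_l$ by $x_l$ changes the sum by $\preceq N^{-d/4-\eta}$ in norm. Then replace $\wh\xi_l$ by $\xi_l$ and $\ee^{-\kappa^\TT\bar y}\wh g_l$ by $c_0\gamma_l^\alpha$. By the triangle inequality, this changes the sum by $\preceq|W|_1N^{-d/4-\eta}$ in norm. Finally, apply \eqref{chaos}.
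\end{proof}

\appendix
\section{Appendix: Estimation of the other parameters under an arbitrary bounded volatility}\label{secA}
The results in the appendices of \cite{TKU} are for a fixed number of change points. Here that number may exceed $N$, so we need estimators that use no regularity of $v$.

Let $y$ be the grid point with $y^{(p)}=\lfloor M_p/4\rfloor/M_p$, and let $y^{[p]}$ be its reflection in the $p$th coordinate. With $V(y)=\sum_{i=1}^N(X_{t_i}(y)-X_{t_{i-1}}(y))^2$, put
\[
\wh\kappa_p=\frac{\log V(y)-\log V(y^{[p]})}{1-2y^{(p)}}.
\]
This is a two-point version of the log-linear estimator of Bibinger and Bossert \cite{BB}. Let $\mathcal B(R)=\{l:R\le|l|\le2R\}$. Define $\wh\theta_2$ as the zero of the increasing function
\[
\Psi(\vartheta)=\sum_{l\in\mathcal B(\sqrt N)}\sum_{i=1}^N\wh x_l(t_{i-1})\bigl\{\wh x_l(t_i)-\ee^{-\vartheta\pi^2|l|^2/N}\wh x_l(t_{i-1})\bigr\}.
\]
Finally, let $\sum_{j=0}^4p_jx^j=(x-1)(x-4)(x-16)(x-64)$, and use Richardson extrapolation:
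\[
T_j=\sum_{l\in\mathcal B(N^{2/5})}\sum_{i=1}^N\wh x_{2^jl}(t_i)^2,\qquad
\wh\alpha=\frac{\sum_{j=0}^4p_j\log T_j}{2835\log4}-1 .
\]
Each estimator is rounded to $N^{-1}\mathbb Z$ before it is used.

\begin{prop}\label{pilot}
Assume [A1], [A2] and case \textup{(U)}. Then \eqref{adm} holds w.h.p., uniformly in $v\in\VV$.
\end{prop}

\begin{proof}
\textbf{Step 1: $\kappa$.}
The law of the process $Y_\cdot(y)$ depends on $y$ only through the numbers $\phi_l(y)^2$, which are invariant under the reflections. Let $\Sigma$ be the covariance matrix of its $N$ increments. The variance of any linear combination of the increments is nondecreasing in $v$ and in the initial variances. So $\Sigma$ is dominated by the corresponding matrix $\Sigma^\circ$ of a stationary solution with a large constant volatility. The diagonal entries of $\Sigma^\circ$ equal
\[
s^2\asymp\sum_l\phi_l(y)^2\frac{1-\ee^{-\lambda_l/N}}{\lambda_l\gamma_l^\alpha}.
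\]
For the increments of a stationary Ornstein--Uhlenbeck process, the autocovariances at nonzero lags are negative and sum to minus the variance. Hence $\Sigma^\circ$ and $\Sigma$ have operator norm at most $2s^2$. Also $\Sigma_{ii}\ge\sum_l\phi_l(y)^2\EE\zeta_{i,l}^2\gtrsim s^2$.

Thus $\ee^{\kappa^\TT y}V(y)$ has mean $\gtrsim Ns^2$ and variance $2\operatorname{tr}\Sigma^2\lesssim Ns^4$, and its mean is the same at $y^{[p]}$. By \eqref{chaos}, $\wh\kappa_p-\kappa_p\lesssim L^2N^{-1/2}$ w.h.p. From now on we freeze $\wh\kappa$, so that \eqref{chi} holds.

\textbf{Step 2: $\theta_2$.}
Let $\vartheta_\pm=\theta_2\pm N^{-d/4-\eta}/2$. By Lemma \ref{grid} and \eqref{chi}, the variable $\ee^{\kappa^\TT\bar y}N^{\alpha-d/2}\Psi(\vartheta_\pm)$ equals
\[
N^{\alpha-d/2}\sum_{l,i}x_l(t_{i-1})\zeta_{i,l}
+N^{\alpha-d/2}\sum_{l,i}\bigl(\ee^{-\lambda_l/N}-\ee^{-\vartheta_\pm\pi^2|l|^2/N}\bigr)x_l(t_{i-1})^2
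\]
up to an error of norm $\preceq N^{-d/4-2\eta}$. The first term is a sum of orthogonal variables and has norm $\lesssim N^{-1/2-d/4}$. In the second, each difference of exponentials has sign $\pm$ and modulus $\gtrsim N^{-d/4-\eta}$. Moreover, $N^{\alpha-d/2}\sum_{l,i}x_l(t_{i-1})^2$ has mean $\gtrsim1$ and, by independence in $l$, standard deviation $\lesssim N^{-d/4}$. By \eqref{chaos}, $\Psi(\vartheta_-)<0<\Psi(\vartheta_+)$ w.h.p. The rounding error $1/N$ is negligible.

\textbf{Step 3: $\alpha$.}
Put $R=N^{2/5}$, and define $T_j^\circ$ as $T_j$ with $x$ in place of $\wh x$. We have
\[
\EE x_l(t_i)^2=\ee^{-\xi_l}\EE x_l(t_{i-1})^2+\gamma_l^{-\alpha}\LL_i(\xi_l)/N.
\]
Summing over $i$ gives, for $|l|\asymp R$,
\[
\sum_{i=1}^N\EE x_l(t_i)^2=\frac{\Theta(\xi_l)}{\gamma_l^\alpha\xi_l}\bigl(1+O(R^{-2})\bigr),\qquad
\Theta(\xi)=\frac\xi{1-\ee^{-\xi}}\cdot\frac1N\sum_{i=1}^N\LL_i(\xi).
\]
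On $[0,1]$, $\Theta\asymp1$ and its first four derivatives are bounded, uniformly in $v$. Let $\bar\Theta(x)$ be the average of $\Theta(2\theta_2\pi^2x|l|^2/R^2)$ over $l\in\mathcal B(R)$, with weights proportional to $|l|^{-2-2\alpha}$. Then
\[
\EE T_j^\circ=C_N4^{-j(1+\alpha)}\bar\Theta(4^jR^2/N)\bigl(1+O(R^{-2})\bigr),\qquad C_N\asymp NR^{d-2-2\alpha},
\]
where $C_N$ does not depend on $j$. Expand $\log\bar\Theta$ at $0$ to third order. Since $\sum_jp_j4^{jk}=0$ for $0\le k\le3$ and $\sum_jjp_j=-2835$,
\[
\sum_jp_j\log\EE T_j^\circ=2835(1+\alpha)\log4+O\bigl(R^{-2}+(R^2/N)^4\bigr).
\]
The remainder is $O(N^{-4/5})$.

For $|l|\asymp R$, the covariance of $x_l(s)^2$ and $x_l(t)^2$ is $\lesssim R^{-4-4\alpha}\ee^{-2\lambda_l|t-s|}$. Hence $\|T_j^\circ/\EE T_j^\circ-1\|\lesssim R^{-1-d/2}$. By Lemma \ref{grid},
\[
\|\ee^{\kappa^\TT\bar y}T_j-T_j^\circ\|/\EE T_j^\circ\lesssim\chi R^{-d/2}+\chi^2 .
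\]
Since $d\le3$ and $\eta\le1/40$, each of $N^{-4/5}$, $R^{-1-d/2}$, $\chi R^{-d/2}$ and $\chi^2$ is $\preceq N^{-d/4-2\eta}$. By \eqref{chaos} and $\sum_jp_j=0$, we conclude that $\wh\alpha-\alpha\preceq N^{-d/4-2\eta}$ w.h.p.
\end{proof}

\end{document}
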